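# When Does Coupled Structured Matrix Factorization Give Exact Hyperspectral Super-Resolution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known recovery guarantees of coupled structured matrix factorization (CoSMF) for hyperspectral super-resolution require the coarse hyperspectral pixels to be only lightly mixed. This paper treats heavily mixed scenes. Under two diversity assumptions, we give a necessary and sufficient condition for the sparsest CoSMF solution to recover a generic scene exactly and stably. No pure pixels or spectral dominance are needed. For any spatial blur, $m$ multispectral bands allow $m+1$ materials in every fine pixel, and this number is the best possible. The result holds even when every hyperspectral pixel contains all the materials and neither image can be unmixed alone. For non-overlapping blur the condition is an explicit count. We also show that random illumination removes the need for the diversity assumptions, outside a small set of pixels, and yields an explicit noise bound.

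## 1 Introduction

Hyperspectral super-resolution (HSR) seeks a super-resolution (SR) image that is fine in both space and wavelength. The data are a multispectral (MS) image, which is fine only in space, and a hyperspectral (HS) image, which is fine only in wavelength. A widely used approach is coupled structured matrix factorization (CoSMF), in which the two images are unmixed jointly. Examples are coupled non-negative matrix factorization (CNMF) [2] and its simplex-constrained variants [3, 4].

The theory of CoSMF covers few of the scenes to which it is applied. Li, Ma and Wu [5] obtained exact recovery by a decoupled scheme that first unmixes the HS image. Liu, Wu and Ma [1] bounded the error of the coupled problem under three main conditions:

- no HS pixel contains more materials than there are MS bands;
- every material fills some HS pixel by itself;
- every material strongly dominates every other in some band.

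They also gave an example in which exact recovery fails. The first two conditions ask the coarse image to resolve much of the scene already, and they become less plausible as the resolution gap grows. Most later recovery results use tensor models, which rely on low-rank spatial structure instead [6–9]. Uniqueness theorems for sparse factorization [10–12] can be applied to one of the two images, but only if its pixels lie on flats of lower dimension than the data.

In this paper we keep the model of [1] and select the sparsest solution of its CoSMF problem. The main contribution is to determine, for generic and sufficiently diverse scenes, exactly when this solution is the true image. The answer is the same as if the material spectra were known. A second theorem, for scenes with varying illumination, needs no assumption on how the materials are arranged.

We use the following notation. We write $[N]=\{1,\dots,N\}$; $x_j$ is the $j$th column of $X$; $X_J$ keeps the columns in $J$; $e_p$ is a unit vector; and $\|X\|_0$ counts nonzero entries. For $J\subseteq[N]$,
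$$\mathcal V(J)=\{v\in\mathbb R^N \mid \operatorname{supp}(v)\subseteq J,\ \mathbf 1^Tv=0\}.$$

## 2 Model

Let $\bar X\in\mathbb R^{M\times L}$ be the SR image, with $M$ bands and $L$ pixels. As in [1],
$$Y_{\rm M}=F\bar X,\qquad Y_{\rm H}=\bar XG,\qquad \bar X=\bar A\bar S. \tag{1}$$
The spectral response $F\in\mathbb R^{m\times M}$ has full row rank, where $m\ge1$ is the number of MS bands. The spatial response $G\in\mathbb R^{L\times L_{\rm H}}$, with $L_{\rm H}<L$, is non-negative and has unit column sums. We call $\mathcal L_i=\{j\mid g_{ji}>0\}$ the *footprint* of HS pixel $i$. The footprints cover $[L]$ and may overlap.

The endmember matrix $\bar A$ lies in $\mathcal A=[0,1]^{M\times N}$. The abundance matrix $\bar S$ lies in the set $\mathcal S$ of non-negative $N\times L$ matrices with unit column sums. We assume $\max\{4,m+2\}\le N\le M$.

The *pattern* of the scene is $\Omega=\operatorname{supp}(\bar S)\subseteq[N]\times[L]$, and $\bar J_j=\operatorname{supp}(\bar s_j)$ is the set of materials in SR pixel $j$. Let $\mathcal H_\Omega$ be the affine space of real $N\times L$ matrices that have unit column sums and vanish outside $\Omega$. Its dimension is $|\Omega|-L$. The phrase "almost every scene with pattern $\Omega$" refers to Lebesgue measure on $\mathcal A\times\mathcal H_\Omega$. The matrices $F,G$ and the pattern are fixed and need not be generic.

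## 3 Problem Statement

The CoSMF problem of [1, 3] is
$$\min_{A\in\mathcal A,\ S\in\mathcal S}\ f(A,S):=\|Y_{\rm M}-FAS\|_F^2+\|Y_{\rm H}-ASG\|_F^2. \tag{2}$$
Its optimal value is zero. For almost every scene it has solutions with $AS\ne\bar X$ (see Section 6), so some selection is unavoidable. We study the solutions that are at least as sparse as the truth:
$$A\in\mathcal A,\qquad S\in\mathcal S,\qquad f(A,S)=0,\qquad \|S\|_0\le\|\bar S\|_0. \tag{3}$$
Sparse abundances are a common prior in this setting; see, e.g., [4].

Our question is when every solution of (3) satisfies $AS=\bar X$. In that case the sparsest solution of (2) is exact, and $\|\bar S\|_0$ need not be known.

## 4 The Main Result

We begin with an obstruction that is present even when $\bar A$ is known. Define
$$B=\begin{bmatrix}\mathbf 1^T\\ F\bar A\end{bmatrix},\qquad \mathcal M(Z)=(BZ,\ ZG).$$
An abundance change $Z$ with $\mathcal M(Z)=0$ is invisible to both sensors. If it activates at most one new entry, we can follow it until an old entry vanishes, at no cost in sparsity. This leads to the following condition:
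$$\text{every nonzero } Z \text{ with }\mathcal M(Z)=0\text{ has at least two nonzero entries outside }\Omega. \tag{4}$$
It can be checked by at most $NL$ rank computations.

Since $\bar A$ is unknown, the scene must also be varied enough to reveal it. Consider a footprint in which every SR pixel has at least two materials. Call it *light* if every pixel has at most $m+1$ materials. Call it *linked* if its pixels form a connected graph when two pixels are joined whenever they share at least two materials.

Fix a family $\mathcal I\subseteq[L_{\rm H}]$ of pairwise disjoint footprints, each light or linked. For $i\in\mathcal I$ and $j\in\mathcal L_i$, set
$$\bar C_j=\begin{cases}\bar J_j,&\text{if footprint } i\text{ is light},\\ \bigcup_{l\in\mathcal L_i}\bar J_l,&\text{otherwise}.\end{cases}$$
The two assumptions below concern only these footprints. They involve the number
$$\tau=2N(N-1),$$
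which does not depend on the image size.

Define the *mixing graph* on $[N]$ as follows. Materials $p$ and $q$ are adjacent if, for each third material $r$, more than $\tau$ footprints of $\mathcal I$ contain a pixel $j$ with $p,q\in\bar C_j$ and $r\notin\bar C_j$.

**Assumption 1.** *The mixing graph is 3-connected.*

In words, enough pairs of materials occur together without being tied to a third.

Next, for $i\in\mathcal I$, let $\mathcal T_i$ be the subspace of those $t\in\mathbb R^N$ for which there are vectors $z_j$, $j\in\mathcal L_i$, with
$$\operatorname{supp}(z_j)\subseteq\bar C_j,\qquad Bz_j=Bt,\qquad \sum_{j\in\mathcal L_i}g_{ji}z_j=t. \tag{5}$$
These are the common shifts of all the endmembers that footprint $i$ may be able to hide.

**Assumption 2.** *Every nonzero $t$ lies outside $\mathcal T_i$ for more than $\tau$ indices $i\in\mathcal I$.*

Assumption 2 holds whenever each material is absent from more than $\tau$ footprints of $\mathcal I$. It can also hold when no material is ever absent. Its role is to exclude periodic textures such as the one in Section 6. The following result justifies both assumptions.

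**Lemma 1.** *Suppose any $m+1$ columns of $B$ are linearly independent. Let the $\bar J_j$ be independent, uniformly random $k$-subsets of $[N]$, with $2\le k\le m+1$. Let $\mathcal I$ consist of $n$ disjoint footprints of at least $d$ pixels each, and put*
$$\vartheta=\min\Big\{1-\frac kN,\ \ 1-\Big(1-\frac{k(k-1)(N-k)}{N(N-1)(N-2)}\Big)^d\Big\}.$$
*If $\vartheta n>\tau+k$, then Assumptions 1–2 hold with probability at least*
$$1-(N^3+n^k)\exp\big(-2(\vartheta n-\tau-k)^2/n\big).$$

The proof is in Appendix A. As an example, take $N=30$ and $m=6$ as in the experiment of [1], with $k=7$ and a $300\times300$ image averaged over $4\times4$ blocks. The failure probability is then below $10^{-100}$.

We can now state the main result.

**Theorem 1.** *For almost every scene with pattern $\Omega$ for which Assumptions 1–2 hold, the following are equivalent.*

*(a) Every solution of (3) satisfies $AS=\bar X$.*

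*(b) Condition (4) holds.*

*(c) There is a finite constant $c$, depending on the scene, such that*
$$\|AS-\bar X\|_F\le c\sqrt{f(A,S)}\quad\text{for all }A\in\mathcal A,\ S\in\mathcal S\text{ with }\|S\|_0\le\|\bar S\|_0.$$

*When they hold, the only solutions of (3) are $(\bar A\Pi,\Pi^T\bar S)$ with $\Pi$ a permutation matrix.*

The proof is given in the next section. Part (c) covers noise. If the data are perturbed by noise of total Frobenius norm $\eta$, then any least-squares fit subject to $\|S\|_0\le\|\bar S\|_0$ has $\sqrt f\le2\eta$. Its error is therefore at most $2c\eta$.

Condition (4) translates into sensor specifications as follows.

**Proposition 1.** *The following hold for almost every $\bar A$.*

*(i) If every SR pixel has at most $m+1$ materials, then (4) holds, whatever $G$ is.*

*(ii) If some set of SR pixels shares $m+2$ materials and outnumbers the footprints that it meets, then (4) fails.*

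*(iii) Suppose the footprints are disjoint. Then (4) holds if and only if*
$$|\Omega\cap(W\times P)|<|W|+(m+1)(|P|-1) \tag{6}$$
*for every set $W$ of at least $m+2$ materials and every set $P$ of at least two pixels in one footprint.*

The proof is in Appendix B; part (iii) rests on a theorem of Whiteley [13]. The right-hand side of (6) is the number of independent linear equations available for the abundances in $W\times P$. So recovery succeeds precisely when every such block has fewer unknowns than equations.

Parts (i) and (ii) show that $m+1$ is the largest number of materials per SR pixel that can be allowed regardless of how the supports overlap. By comparison, [1] allows at most $m$ materials in an entire footprint.

At this limit the coupling is essential. Suppose every SR pixel has $m+1$ materials and every HS pixel has all $N$, as happens in Lemma 1 for $k=m+1$ and large footprints. Then any small perturbation of $F\bar A$ explains the MS image with the same supports. Likewise, any small perturbation of the endmembers within their affine hull explains the HS image. Neither image identifies its own factors, yet the pair identifies both.

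Part (iii) allows still denser pixels when their supports differ enough. Take $N=30$, $m=5$ and disjoint footprints of four pixels. In each footprint, let the pixels share five materials and have six private materials each, so that one material is absent. The footprints are linked, and (6) holds. If each material is the absent one more than $\tau$ times, Assumptions 1–2 hold as well. Five bands then recover eleven materials per pixel.

Like the theorem of [1], Theorem 1 concerns global solutions, and we do not give an efficient algorithm for finding them. It does not contain that theorem, which also applies to small or non-generic scenes and to all solutions of (2). We do not estimate $c$; Section 6 gives explicit constants under a different model.

## 5 Proof of Theorem 1

We use three standard properties of semialgebraic sets [16]. Projections do not increase dimension. A set whose fibers over $\mathbb R^a$ have dimension at most $b$ has dimension at most $a+b$. A semialgebraic set of positive measure has interior. All exceptional sets of scenes below are semialgebraic, so Fubini's theorem applies to them.

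**Fact 1.** *Under Assumption 1, for almost every scene, $\bar A$ has full column rank, any $m+1$ columns of $B$ are linearly independent, and $\bar SG$ has full row rank.*

Only the last claim needs an argument. Take a spanning tree of the mixing graph. Assign to each of its edges $pq$ a different footprint of $\mathcal I$ in which some $\bar C_j$ contains $p$ and $q$, and choose one more footprint of $\mathcal I$. Within $\mathcal H_\Omega$, the assigned columns of $\bar SG$ can be moved independently along the vectors $e_p-e_q$. In the determinant of the $N$ chosen columns, the product of these displacements has a nonzero coefficient. Hence the determinant is a nonzero polynomial on $\mathcal H_\Omega$.

The implication (c)⇒(a) is immediate. For (a)⇒(b), suppose $Z$ violates (4). Choose its sign so that its entry outside $\Omega$, if there is one, is positive. The columns of $Z$ sum to zero, so $Z$ has a negative entry. Let $\alpha>0$ be maximal with $S=\bar S+\alpha Z\ge0$. Then $(\bar A,S)$ solves (3) and $\bar AS\ne\bar X$.

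From now on assume (4). Let $(A,S)$ solve (3), and write $\Omega'=\operatorname{supp}(S)$ and $J_j=\operatorname{supp}(s_j)$. Since $ASG=\bar A\bar SG$ has rank $N$, we have $A=\bar AT$ and $TSG=\bar SG$ for a nonsingular $T$. Moreover $\mathbf 1^TTSG=\mathbf 1^T=\mathbf 1^TSG$, and $SG$ has full row rank. Therefore
$$\mathbf 1^TT=\mathbf 1^T,\qquad \mathcal M(TS)=\mathcal M(\bar S). \tag{7}$$

The first step uses the fact that $T$ has only $N(N-1)$ free parameters, which can produce only a bounded number of coincidences. Counts of this kind are familiar in parameter identification [17]. Let
$$\mathcal M_i(Z)=\Big((Bz_j)_{j\in\mathcal L_i},\ \sum_{j\in\mathcal L_i}g_{ji}z_j\Big).$$
Call $i\in\mathcal I$ *good* if $\mathcal M_i(T\mathcal H_{\Omega'})=\mathcal M_i(\mathcal H_\Omega)$. On a good footprint, the competing endmembers and supports generate the same affine space of data as the true ones.

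**Proposition 2.** *Fix $\bar A$ satisfying (4). For almost every $\bar S\in\mathcal H_\Omega$, the following holds simultaneously for all $T$ and all $S\in\mathcal S$ that satisfy (7) and $|\Omega'|\le|\Omega|$. All but at most $\tau$ footprints of $\mathcal I$ are good. Furthermore, if $T=I$, then $\mathcal M(\mathcal H_{\Omega'})=\mathcal M(\mathcal H_\Omega)$.*

The proof is in Appendix C. The next result says that a good footprint makes certain faces of the two endmember simplices parallel.

**Proposition 3.** *If $i$ is good, then for each $j\in\mathcal L_i$ there is a set $C_j\supseteq J_j$ with $T\mathcal V(C_j)=\mathcal V(\bar C_j)$.*

The proof is in Appendix D.

We now intersect these faces, much as supports are intersected in dictionary learning [11]. Let $pq$ be an edge of the mixing graph. For each $r\notin\{p,q\}$, some good footprint has a pixel $j(r)$ such that $\bar C_{j(r)}$ contains $p,q$ but not $r$. Since $\mathcal V(J)\cap\mathcal V(J')=\mathcal V(J\cap J')$,
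$$T\,\mathcal V\Big(\bigcap_r C_{j(r)}\Big)=\mathcal V(\{p,q\}).$$
The right-hand side is a line, so $\phi(pq):=\bigcap_rC_{j(r)}$ is a pair. Distinct edges give distinct lines, so $\phi$ is injective. A set of vectors $e_p-e_q$ is minimally dependent exactly when the corresponding pairs form a cycle. As $T$ is nonsingular, $\phi$ and its inverse preserve cycles.

We apply the following theorem, which plays a similar role in unlabeled rigidity [19].

**Fact 2** (Whitney [18]). *Let $\phi$ be a bijection from the edges of a 3-connected simple graph to the edges of a graph without isolated vertices. If $\phi$ and its inverse preserve cycles, then $\phi$ is induced by a graph isomorphism.*

We may thus reorder the columns of $A$ and the rows of $S$ so that $\phi$ is the identity. This does not change which footprints are good. Now $T(e_p-e_q)=\lambda_{pq}(e_p-e_q)$ on every edge. Summing around a cycle shows that $\lambda_{pq}$ is constant on it. Any two edges lie on a common cycle, so all $\lambda_{pq}$ equal a single $\lambda\neq0$. The edge vectors span $\mathcal V([N])$, and hence
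$$T=\lambda I+t\mathbf 1^T,\qquad \lambda+\mathbf 1^Tt=1, \tag{8}$$
for some $t\in\mathbb R^N$.

Next we show that $t=0$. Let $i$ be good and $j\in\mathcal L_i$. By (8) and Proposition 3, $\mathcal V(C_j)=\mathcal V(\bar C_j)$. Since $|\bar C_j|\ge2$, this gives $C_j=\bar C_j$. Thus $z_j=\bar s_j-\lambda s_j$ is supported in $\bar C_j$. Substituting $Ts_j=\lambda s_j+t$ into (7) gives the two equations in (5). So $t\in\mathcal T_i$ for every good $i$, and Assumption 2 forces $t=0$. We conclude that $T=I$ and $A=\bar A$.

To identify the abundances we need one more fact, proved in Appendix E.

**Fact 3.** *For almost every $\bar A$ satisfying (4), there is no $Z$ with $\mathcal M(Z)=0$ whose part outside $\Omega$ equals $(e_p-e_q)e_j^T$ with distinct $p,q\notin\bar J_j$.*

Proposition 2 gives $\mathcal M(\mathcal H_{\Omega'})=\mathcal M(\mathcal H_\Omega)$. By (4), $\mathcal M$ is injective on $\mathcal H_\Omega$, so comparing dimensions gives $|\Omega'|=|\Omega|$. If $p,q\in J_j$ are distinct, there is a $Z_0$ supported in $\Omega$ with
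$$\mathcal M\big((e_p-e_q)e_j^T-Z_0\big)=0.$$
By (4) and Fact 3, both $p$ and $q$ lie in $\bar J_j$. Thus $J_j\subseteq\bar J_j$ whenever $|J_j|\ge2$. It follows that $|J_j|\le|\bar J_j|$ for every $j$, with equality because the totals agree. When both sets are singletons, they coincide because $Bs_j=B\bar s_j$. Hence $\Omega'=\Omega$, and (4) gives $S=\bar S$. This proves uniqueness up to permutation.

It remains to derive (c). Consider the polynomial map $(A,S)\mapsto(FAS,ASG)$ on $\mathbb R^{M\times N}\times\mathcal H_\Omega$. Its differential has maximal rank on an open set of full measure. At an interior scene in this set, a non-injective differential would give a curve of solutions of (3), by the constant rank theorem. So the differential is injective at almost every scene for which uniqueness holds.

Suppose (c) fails at such a scene. Then there are feasible pairs $(A^\nu,S^\nu)$ with $\|S^\nu\|_0\le|\Omega|$ and
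$$\|A^\nu S^\nu-\bar X\|_F>\nu\sqrt{f(A^\nu,S^\nu)},\qquad \nu=1,2,\dots$$
By compactness and uniqueness, a subsequence converges to $(\bar A,\bar S)$ after a permutation. Eventually $\operatorname{supp}(S^\nu)$ contains $\Omega$, and hence equals it. Injectivity of the differential then bounds $\|(A^\nu,S^\nu)-(\bar A,\bar S)\|$ by a constant times $\sqrt{f(A^\nu,S^\nu)}$. This is a contradiction, and the proof is complete. ∎

## 6 Can the Assumptions Be Dropped?

The sparsity selection cannot be dropped. Let $\bar A$ be interior to $\mathcal A$, and let $T=(1+\alpha)I-(\alpha/N)\mathbf 1\mathbf 1^T$ with $\alpha>0$ small. Then $\bar AT\in\mathcal A$ and $T^{-1}\bar S>0$. Take a small nonzero $Z=vw^T$ with $Bv=0$ and $w^TG=0$. The pair $(\bar AT,\ T^{-1}(\bar S+Z))$ solves (2) and gives the wrong image.

Nor can Assumption 2 be dropped. Take more than $\tau$ disjoint footprints with identical weights and identical patterns, in which the pixel supports run through all $(m+1)$-subsets of $[N]$. Assumption 1 and condition (4) hold. For a small nonzero $u\in\mathbb R^{m+1}$, let $z_j$ be the solution of $Bz_j=u$ supported in $\bar J_j$. The vector $t=\sum_jg_{ji}z_j$ does not depend on $i$, and $Bt=u$. With $T$ as in (8),
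$$A=\bar AT,\qquad s_j=(\bar s_j-z_j)/\lambda$$
solves (3). Its error at pixel $j$ is $\bar A(t-z_j)$, which is nonzero whenever $\bar J_j$ misses an index in $\operatorname{supp}(t)$.

This example relies on abundances that sum exactly to one. The situation changes when the illumination varies, as CNMF permits. Suppose now that
$$\bar x_j=\rho_ju_j,\qquad j\in[L], \tag{9}$$
where the $u_j\in\mathbb R^M$ are arbitrary fixed spectra, for instance $u_j=\bar A\bar s_j$. The factors $\rho_j\in(0,1]$ are random and may be dependent. We assume only that each has conditional density at most $\Lambda$ given the others.

Fix any model order $N$, a sparsity level $k\geq1$, and $\ell\in\{k,2k\}$. Call $(A,S)\in\mathbb R^{M\times N}\times\mathbb R^{N\times L}$ *$\ell$-admissible* if every column of $S$ is $k$-sparse and $FA$ has Kruskal rank at least $\ell$. For such a pair, let $\Delta=AS-\bar X$, with columns $\delta_j$ and entries $\delta_{bj}$, and put
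$$\kappa=\max\{\|Av\|_\infty\mid\|v\|_0\le\ell,\ \|FAv\|_2\le1\},$$
$$\eta_i=\Big\|\sum_jg_{ji}\delta_j\Big\|_\infty+2\kappa\max_{j\in\mathcal L_i}\|F\delta_j\|_2 .$$
The quantity $\eta_i$ measures the misfit to the two noiseless images on footprint $i$. With noisy data, each misfit is at most the observed residual plus the noise.

**Theorem 2.** *Assume (9), and let $\mathcal I$ be any fixed family of $n$ disjoint footprints of at most $d$ pixels each.*

*(a) Almost surely, every $k$-admissible pair with $f(A,S)=0$ is exact on all but at most $(m+1)N$ footprints of $\mathcal I$.*

*(b) Let $0<\epsilon,\zeta<1$. Put $\Theta=1$ if $\ell=2k$, and $\Theta=N^{kd}$ if $\ell=k$. With probability at least $1-\zeta$, for every $\ell$-admissible pair and every band $b$,*
$$|\delta_{bj}|\le\frac{2\eta_i}{\epsilon\, g_{ji}}\qquad\text{for all } j\in\mathcal L_i, \tag{10}$$
*except on a number of footprints $i\in\mathcal I$ that is at most*
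$$22\Lambda\Theta\epsilon n+(m+1)N\log_2\frac{600\,k\,n\,d^3N^{2k}}{\epsilon}+\log_2\frac M\zeta. \tag{11}$$

The proof is in Appendix F. No assumption is made on the pattern, the endmembers need not be identifiable, and the model order may be overestimated. Overlapping footprints are handled by splitting them into several disjoint families.

Part (a) applies up to $k=m$. When $2k\le m$, part (b) gives an error that is linear in the misfit, on an arbitrarily large fraction of a large image. Its constant does not grow with the image size. In the case $\ell=k$, the same conclusion requires $\epsilon$ to be exponentially small in $d$.

## 7 Conclusion

We characterized exact and stable recovery by the sparsest CoSMF solution for generic, diverse scenes. What limits recovery is the mixing within the fine pixels, where $m$ bands support $m+1$ materials under any blur. The coarse pixels may be fully mixed. Whether this limit can be reached by an efficient algorithm remains open.

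## Appendix

### A. Proof of Lemma 1

All footprints of $\mathcal I$ are light. A random $k$-set contains $p,q$ and avoids $r$ with probability $k(k-1)(N-k)/(N(N-1)(N-2))$. So the footprints contain such a pixel independently, each with probability at least $\vartheta$. By Hoeffding's inequality and a union bound, the mixing graph is complete except with probability at most $N^3\exp(-2(\vartheta n-\tau)^2/n)$.

For Assumption 2, note that in a light footprint each $z_j$ in (5) is determined by $Bt$ and $\bar J_j$. Hence $B$ is injective on $\mathcal T_i$, and $\dim\mathcal T_i\le k$.

Fix $t\ne0$, and condition on all supports in footprint $i$ except that of one pixel $j$. If $t\in\mathcal T_i$ is still possible, then $Bt\neq0$, and (5) prescribes a nonzero vector $z_j$. Its support lies in $\bar J_j$ with probability at most $k/N$. Thus ${\rm P}(t\notin\mathcal T_i)\ge\vartheta$.

If Assumption 2 fails, then some $n-\tau$ of the $\mathcal T_i$ have a nonzero intersection. Since their dimensions are at most $k$, this intersection is already the intersection of at most $k$ of them. There are at most $n^k$ choices of these footprints. For each choice, condition on their supports and fix a nonzero $t$ in the intersection, if there is one. The remaining footprints exclude $t$ independently, and the expected number that do so is at least $\vartheta n-k$. Hoeffding's inequality and a union bound finish the proof.

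### B. Proof of Proposition 1

(i) Let $\mathcal M(Z)=0$, with at most one nonzero entry outside $\Omega$. All columns of $Z$ except possibly one are $(m+1)$-sparse, so they vanish. The remaining column vanishes because $ZG=0$ and every pixel lies in a footprint.

(ii) Choose $v\ne0$ supported on the shared materials with $Bv=0$. Choose $w\ne0$ supported on the given pixels with $w^TG=0$. Then $vw^T$ violates (4).

(iii) The equations $\mathcal M(Z)=0$ separate over the footprints. We use the following theorem of Whiteley [13, Theorem 4.2], found independently in [14]; see also [15, Corollary 1.5].

> For generic $B\in\mathbb R^{(m+1)\times N}$ and $g\in\mathbb R^d$, a set $E\subseteq[N]\times[d]$ supports no nonzero $Z$ with $BZ=0$ and $Zg=0$ if and only if $|E\cap(W\times P)|\le|W|+(m+1)(|P|-1)$ whenever $|W|\ge m+1$ and $|P|\ge1$.

By scaling the rows and columns of $Z$, the theorem also holds when the first row of $B$ is $\mathbf 1^T$ and $g$ is any positive vector.

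Condition (4) therefore says that these inequalities survive the addition of any one entry to $\Omega$. The size of $W\times P$ exceeds the right-hand side by $(|W|-m-1)(|P|-1)$. When this number is zero, the inequality is automatic. When it is positive, the inequality survives every addition exactly when it is strict for $\Omega$. This is (6).

### C. Proof of Proposition 2

There are finitely many patterns, so fix $\Omega'$. Put $a=N(N-1)$ and $D=|\Omega|-L$, and let
$$\bar{\mathcal Y}=\mathcal M(\mathcal H_\Omega),\qquad \mathcal Y_T=\mathcal M(T\mathcal H_{\Omega'}).$$
By (4), $\mathcal M$ is an affine bijection from $\mathcal H_\Omega$ onto $\bar{\mathcal Y}$. Thus $\dim\bar{\mathcal Y}=D$, while $\dim\mathcal Y_T\le D$.

Consider the semialgebraic set
$$\{(T,Y)\mid \mathbf 1^TT=\mathbf 1^T,\ \ Y\in\mathcal Y_T\cap\bar{\mathcal Y},\ \ \dim(\mathcal Y_T\cap\bar{\mathcal Y})<D-a\}.$$
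Since $T$ ranges over a space of dimension $a$, this set has dimension less than $D$. Its projection to $\bar{\mathcal Y}$ is therefore null. Suppose $\mathcal M(\bar S)$ avoids that projection. Then, for every $T$ with $\mathcal M(\bar S)\in\mathcal Y_T$, the intersection $\mathcal Y_T\cap\bar{\mathcal Y}$ has codimension at most $a$ in both $\bar{\mathcal Y}$ and $\mathcal Y_T$.

Let $\pi_i$ be the coordinate projection with $\pi_i\mathcal M=\mathcal M_i$, and let $\pi=(\pi_i)_{i\in\mathcal I}$. The footprints of $\mathcal I$ are disjoint, and the columns of matrices in $\mathcal H_\Omega$ or $T\mathcal H_{\Omega'}$ vary independently. Hence
$$\pi\bar{\mathcal Y}=\prod_i\pi_i\bar{\mathcal Y},\qquad \pi\mathcal Y_T=\prod_i\pi_i\mathcal Y_T,\qquad \pi(\mathcal Y_T\cap\bar{\mathcal Y})\subseteq\prod_i(\pi_i\mathcal Y_T\cap\pi_i\bar{\mathcal Y}).$$
A linear map does not increase the codimension of one affine space in another. So the last product has codimension at most $a$ in each of the first two. Thus $\pi_i\bar{\mathcal Y}\not\subseteq\pi_i\mathcal Y_T$ for at most $a$ indices, and the reverse inclusion fails for at most $a$ indices. All other indices are good, and $2a=\tau$.

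Finally, the fixed affine space $\mathcal Y_I$ either meets $\bar{\mathcal Y}$ in a null set, which we discard, or contains it. In the second case the two are equal, because $\dim\mathcal Y_I\le D$.

### D. Proof of Proposition 3

Write $g_j=g_{ji}$. Since $i$ is good, the tuples $((Bv_j)_j,\sum_jg_jv_j)$ with $v_j\in T\mathcal V(J_j)$ are exactly the tuples $((B\bar v_j)_j,\sum_jg_j\bar v_j)$ with $\bar v_j\in\mathcal V(\bar J_j)$.

Suppose first that the footprint is light. Take any $v_j\in T\mathcal V(J_j)$, and set $v_l=0$ for $l\ne j$. The matching vectors satisfy $B\bar v_l=0$ for $l\ne j$, and so they vanish. The last component then gives $v_j=\bar v_j$. Thus $T\mathcal V(J_j)\subseteq\mathcal V(\bar J_j)$. These two spaces have the same image under $B$, which is injective on the larger one. So they are equal, and we take $C_j=J_j$.

Otherwise the footprint is linked. The last component gives
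$$T\sum_j\mathcal V(J_j)=\sum_j\mathcal V(\bar J_j)=\mathcal V\Big(\bigcup_j\bar J_j\Big).$$
We have $\sum_j\mathcal V(J_j)=\mathcal V(\bigcup_jJ_j)$ unless the pixels split into nonempty groups $P,Q$ with $\bigcup_{j\in P}J_j$ disjoint from $\bigcup_{j\in Q}J_j$.

Suppose there is such a split. Since the footprint is linked, some $j\in P$ and $l\in Q$ share two true materials $p,q$. Take
$$\bar v_j=(e_p-e_q)/g_j,\qquad \bar v_l=-(e_p-e_q)/g_l,$$
and let all the other vectors be zero. The matching vectors satisfy $\sum_{h\in P}g_hv_h+\sum_{h\in Q}g_hv_h=0$. After multiplication by $T^{-1}$ the two sums have disjoint supports, so both vanish. Applying $B$ to the first gives $B(e_p-e_q)=0$, contrary to Fact 1. Hence there is no split, and we take $C_j=\bigcup_{l\in\mathcal L_i}J_l$.

### E. Proof of Fact 3

Fix $p,q,j$. Let $\mathcal O$ be the semialgebraic set of matrices $A'\in\mathbb R^{m\times N}$ such that, with $A'$ in place of $F\bar A$, condition (4) holds and a matrix $Z$ of the stated form exists. Since $F$ has full row rank, it suffices to show that $\mathcal O$ has no interior.

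Otherwise, choose an interior point $A'$ with $a'_p\ne a'_q$, and a corresponding $Z$. Choose a small $y\in\mathbb R^m$ such that the numbers $\omega_r=1+y^Ta'_r$ satisfy $\omega_p\ne\omega_q$. The matrix $\tilde A'$ with columns $a'_r/\omega_r$ still lies in $\mathcal O$. Let $\tilde B$ and $\tilde Z$ correspond to it.

The matrices $\tilde B\operatorname{Diag}(\omega)$ and $B$ have the same row space. Hence
$$Z'=\operatorname{Diag}(\omega)Z-\omega_q\tilde Z$$
satisfies $\tilde BZ'=0$ and $Z'G=0$. Its only nonzero entry outside $\Omega$ is $\omega_p-\omega_q$, at position $(p,j)$. This contradicts (4) for $\tilde A'$.

### F. Proof of Theorem 2

Fix $h\in\mathbb R^M$, and let $\theta=(FA,h^TA)\in\mathbb R^a$, where now $a=(m+1)N$. For a $k$-set $J$, define
$$\xi_{j,J}(\theta)=h^TA_J(FA_J)^\dagger Fu_j-h^Tu_j.$$
This is a rational function of $\theta$ that does not involve $\rho$. If $J\supseteq\operatorname{supp}(s_j)$, then $As_j=A_J(FA_J)^\dagger FAs_j$, and so
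$$h^T\delta_j=\rho_j\xi_{j,J}+h^TA_J(FA_J)^\dagger F\delta_j. \tag{12}$$

**Part (a).** Suppose an exact fit has errors in $a+1$ footprints of $\mathcal I$. Choose a rational $h$ that is orthogonal to no nonzero $\delta_j$, and choose $k$-sets $J_j\supseteq\operatorname{supp}(s_j)$. By (12), each of these footprints gives a nontrivial equation
$$\sum_jg_{ji}\,\xi_{j,J_j}(\theta)\,\rho_j=0.$$
The equations involve disjoint sets of variables. For fixed $\theta$, they confine $\rho$ to a space of dimension $L-a-1$. As $\theta$ varies, they confine it to a semialgebraic set of dimension at most $L-1$. There are countably many choices of $h$, the footprints and the supports. The conditional density bound implies that $\rho$ has a joint density, so the event has probability zero.

**Part (b).** We combine a small-ball estimate with a count of sign patterns, in the spirit of [20]. Take $h=e_b$. We first choose $k$-sets $J_j$ such that
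$$|\delta_{bj}-\rho_j\xi_{j,J_j}|\le2\kappa\|F\delta_j\|_2. \tag{13}$$
If $\ell=k$, any $J_j\supseteq\operatorname{supp}(s_j)$ works, by (12).

If $\ell=2k$, let $J_j$ be the first $k$-set, in a fixed order, that minimizes the distance $\sigma_{j,J}$ from $Fu_j$ to the range of $FA_J$. This choice depends only on $\theta$. The vector $\hat x_j=A_{J_j}(FA_{J_j})^\dagger F\bar x_j$ satisfies $\|F(\hat x_j-\bar x_j)\|_2\le\|F\delta_j\|_2$. Since $As_j-\hat x_j$ is a combination of at most $2k$ columns of $A$, we get $\|As_j-\hat x_j\|_\infty\le2\kappa\|F\delta_j\|_2$. This gives (13).

For footprint $i$, let $y=(g_{ji}\xi_{j,J_j})_{j\in\mathcal L_i}$. By (13), $|\sum_jy_j\rho_j|\le\eta_i$. Call the footprint *bad* if
$$\Big|\sum_jy_j\rho_j\Big|<\epsilon\|y\|_\infty.$$
If it is not bad, then $g_{ji}|\delta_{bj}|\le|y_j|+\eta_i\le2\eta_i/\epsilon$, which is (10). It remains to count the bad footprints.

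Let $R=\lceil d/\epsilon\rceil$. For $y\neq0$, form $\tilde y$ by dividing $y$ by its first entry of largest magnitude and rounding down to multiples of $1/R$. One entry of $\tilde y$ equals $1$, and a bad footprint satisfies $|\sum_j\tilde y_j\rho_j|<2\epsilon$. All possible vectors $\tilde y$, and all the minimizing sets, are determined by the signs of
$$g_{ji}\xi_{j,J}-\frac rR\,g_{li}\xi_{l,J'}\qquad\text{and}\qquad \sigma_{j,J}^2-\sigma_{j,J'}^2 .$$
Here $i\in\mathcal I$; $j,l\in\mathcal L_i$; $J,J'$ are $k$-sets; and $r$ is an integer with $|r|\le R$. After multiplication by the positive Gram determinants of $FA_J$ and $FA_{J'}$, these are at most $6nd^3N^{2k}/\epsilon$ polynomials in $\theta$, of degree at most $4k$.

By Warren's theorem, in the form that includes zero signs [21], $s$ polynomials of degree at most $D$ in $a$ variables have at most $(8eDs)^a$ sign patterns. Here the number of patterns is therefore at most
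$$(600\,k\,n\,d^3N^{2k}/\epsilon)^a. \tag{14}$$

Fix a sign pattern. Each footprint then has at most $\Theta$ candidate vectors $\tilde y$, none of which depends on $\rho$. Given the illumination outside that footprint, the probability that some candidate satisfies $|\sum_j\tilde y_j\rho_j|<2\epsilon$ is at most $4\Lambda\Theta\epsilon$. The footprints are disjoint. So, for an integer $w\ge22\Lambda\Theta\epsilon n$, the probability that this happens on at least $w$ of them is at most
$$\binom nw(4\Lambda\Theta\epsilon)^w\le\Big(\frac{4e\Lambda\Theta\epsilon n}{w}\Big)^w\le2^{-w}.$$
Take $w$ to be the ceiling of (11). A union bound over the patterns in (14) and the $M$ bands completes the proof. ∎
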